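\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\eps{\epsilon}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Kc}{\mathcal K}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{\Large\textbf{Iterated Kernel Debiased Machine Learning for Multimodal Data: Efficient Inference under a Single Product Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multimodal regression, the effect of a primary modality is often summarized by its projection $\theta_0$ on a few basis functions. Dai and Li (2023) stated that $\theta_0$ can be estimated efficiently once three nuisance functions, including the model error of the projection, are learned at rate $o(N^{-1/4})$. We show that their expansion needs an additional orthogonality relation, without which no estimator can achieve it. We then construct an estimator that is $\sqrt N$-consistent, asymptotically normal and efficient whether or not this relation holds. Its only rate condition is $\eps_r\eps_g=o(N^{-1/2})$, where $\eps_g$ is the error for the auxiliary effect and $\eps_r$ is the error of a black-box regression on the auxiliary modalities. No rate is needed for the model error or for the Riesz representer, and any bounded kernel is allowed. We also determine the minimax risk. With $m$ adaptively chosen regressions and an estimate of the model error of accuracy $\eps_\delta$, it is of order $N^{-1/2}+\eps_r\eps_g+\min(\eps_g,\eps_\delta)\{\Theta(1)/m\}^m$. When all three errors equal $N^{-1/4}$, the number of regressions necessary and sufficient for $\sqrt N$-consistency is therefore $\{1/4+o(1)\}\log N/\log\log N$.
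\end{abstract}

\section{Introduction}

Many studies record several kinds of measurements on each subject and ask about one of them. A study of cognitive decline, for example, may ask about cortical thickness while adjusting for protein deposition and demographics. The investigator wants a few coefficients for the primary modality $X$, with standard errors. The auxiliary modalities $Z$ can be left to a flexible learner.

Dai and Li (2023) formalized this task in the additive model $Y=f_0(X)+g_0(Z)+U$. Their target is the coefficient $\theta_0$ of the projection of $f_0$ on a fixed basis $\Phi$. The model error $\delta_0=f_0-\Phi\tr\theta_0$ need not be small, which separates the problem from the partially linear model of Chernozhukov et al.\ (2018). Their main theorem gives an asymptotically linear expansion when $g_0$, $\delta_0$ and $r_0=\E[\Phi(X)|Z]$ are each estimated at rate $o(N^{-1/4})$.

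Two difficulties arise in improving this theorem. First, its score is in general sensitive to $\delta_0$ at first order, so the conclusion itself must be changed. Second, the correct score involves a Riesz representer whose dependence on $X$ can be arbitrarily rough, however smooth $f_0$ is. The usual requirement that the representer be learned at some rate would thus add an assumption that the model does not supply.

In this article, we propose iterated kernel debiased machine learning, which overcomes both difficulties. It alternates black-box regressions on $Z$ with heavily undersmoothed regressions on $X$, and then extrapolates the iterates. We prove asymptotic linearity and efficiency under one product rate, with no rate for $\delta_0$ or for the representer. The price is a bound on the dependence between the modalities, and a learner that can be applied to functions of $X$ other than $\Phi$. A matching lower bound shows that the product rate and the further regressions are both unavoidable, and it gives the number of regressions with the exact leading constant. In the cases where the expansion of Dai and Li is attainable, we obtain it under the product rate without paying this price.

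The strongest general results that we know for such functionals are of three kinds. Debiased machine learning requires a product rate for the regression function and the whole representer (Chernozhukov et al., 2022, 2023). Balancing needs no rate for the representer, but requires a Donsker class for the whole regression error (Hirshberg and Wager, 2021). The recent methods of Gu et al.\ (2026) and Gu (2026) improve on the product rate by using the learner's hypothesis class; see Hu and Simchi-Levi (2026) for their optimality in the partially linear model. Section \ref{sec:compare} gives a setting that our theorem covers and these results do not. For additive models, Kozbur (2021) and Gregory et al.\ (2021) regress a growing basis in $X$ on $Z$, under sparsity assumptions. Bonvini et al.\ (2024) combine black-box and smoothness assumptions in a different way, for treatment effects.

Several of our ingredients are borrowed. The form of the influence function follows the calculus of Newey (1994), and the alternation goes back to Breiman and Friedman (1985). Undersmoothing on a separate sample comes from Robins et al.\ (2008) and Newey and Robins (2018). The extrapolation resembles that of Scieur et al.\ (2016), and we analyze it with the polynomial behind the superlinear convergence of conjugate gradients (Winther, 1980). The structure-agnostic framework and the product lower bound are due to Balakrishnan et al.\ (2023); see also Jin and Syrgkanis (2025). Hard instances that reveal one link of a chain per query are standard in optimization (Carmon et al., 2020), and query lower bounds for linear systems are known (Nemirovsky, 1992; Derezi\'nski et al., 2026). Those bounds do not apply here, because our operator must be a conditional expectation and the procedure also sees a sample from the underlying law.

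Section \ref{sec:model} sets up the model, and Section \ref{sec:method} describes the estimator. Section \ref{sec:inference} contains the main results. Section \ref{sec:compare} compares them with the alternatives, and Section \ref{sec:discussion} discusses their limits. The proofs are in the Appendix.

\section{Model}\label{sec:model}

We observe $N$ independent copies of $(X,Z,Y)$, with $N$ even, where $X\in\R^p$, the space of $Z$ is arbitrary, and
\[
Y=f_0(X)+g_0(Z)+U,\qquad \E(U|X,Z)=0 .
\]
The functions $f_0,g_0$ are square integrable, and we fix any one way of dividing the intercept between them. Let $\Phi(X)\in\R^d$ be centered and orthonormal, with $d$ fixed, and put
\[
\theta_0=\E[\Phi(X)f_0(X)],\quad \delta_0=f_0-\Phi\tr\theta_0,\quad r_0(Z)=\E[\Phi(X)|Z],\quad V=\Phi(X)-r_0(Z).
\]
We leave the constant function out of $\Phi$, since it would make $\Omega=\E(VV\tr)$ singular. The law $P_X$ of $X$ is treated as known, as it must be to compute the orthogonalized kernel of Dai and Li. Section \ref{sec:unknown} removes this assumption.

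Theorem 1 of Dai and Li (2023) asserts that, if $\Omega$ is invertible and their estimators of $r_0,g_0,\delta_0$ have root mean squared errors $o(N^{-1/4})$, then their estimator satisfies
\begin{equation}\label{eq:DL}
\wh\theta-\theta_0=\Omega^{-1}\frac1N\sum_{i=1}^NV_iU_i+o_p(N^{-1/2}).
\end{equation}

We suppose that $f_0$ belongs to a known closed convex set $\Cc\subset L^2(P_X)$, such as a ball in a reproducing kernel Hilbert space (RKHS). Let $\Fc$ be the closed span of $\Cc$, the constant $1$ and the coordinates of $\Phi$. Let $\Fc_N\subset\Fc$ be a known subspace of dimension $J$ containing $1$ and $\Phi$. Write $\Pi_0$ and $\Pi$ for the orthogonal projections on $\Fc$ and $\Fc_N$, and set $\zeta_N=\sup_{f\in\Cc}\|f-\Pi f\|$.

Throughout, $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2$ of the true law, and $P$ denotes the mean over a new observation. In these, and in conditional means given $X$ or $Z$, fitted functions are held fixed. Operators act on vectors coordinatewise. Clipping at $b$ means projecting on $[-b,b]$.

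\section{Iterated Kernel Debiased Machine Learning}\label{sec:method}

\subsection{Orthogonality}

Define $T:L^2(P_X)\to L^2(P_Z)$ and its adjoint by
\[
Ta=\E[a(X)|Z]-Pa,\qquad T^*h=\E[h(Z)|X]-Ph .
\]
The norm $\|T\|$ is the maximal correlation of the modalities. When it is below one, let
\begin{equation}\label{eq:w}
G_0=T\Pi_0T^*,\quad h_0=(I-G_0)^{-1}r_0,\quad a_0=\Phi+\Pi_0T^*h_0,\quad w_0=a_0(X)-h_0(Z).
\end{equation}

\begin{proposition}\label{prop:orth}
Suppose $\|T\|<1$. Then $w_0$ is the only vector with coordinates in $\Fc+L^2(P_Z)$ such that
\begin{equation}\label{eq:riesz}
\E(w_0|Z)=0,\qquad \E[w_0f(X)]=\E[\Phi(X)f(X)]\quad\text{for all }f\in\Fc .
\end{equation}
Moreover, $\E(w_0w_0\tr)\succeq\Omega^{-1}$. Equality holds if and only if $w_0=\Omega^{-1}V$, and this holds if and only if
\begin{equation}\label{eq:O}
\E[r_0(Z)\delta(X)]=0\quad\text{for all }\delta\in\Fc\text{ with }\E[\Phi(X)\delta(X)]=0 .
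\end{equation}
\end{proposition}

The mean of the score $V\{Y-\Phi\tr\theta-g-\delta\}$, which Dai and Li use up to sign, has derivative $-\E[V\delta(X)]$ in the direction $\delta$. Their kernel enforces $\E[\Phi\delta]=0$, which leaves the term $\E[r_0(Z)\delta(X)]$. Their score is therefore Neyman orthogonal exactly when \eqref{eq:O} holds. This is the term missing from the bound on $\mathcal I_{4,q}$ in Step 2 of their proof. The weight $w_0$ is orthogonal in all cases.

\subsection{Iterative cross-fitting procedure}\label{sec:alg}

We aim only at the part of $w_0$ that depends on $Z$, by solving $(I-G)h=r_0$ with $G=T\Pi T^*$. A black-box learner $\Lc$ supplies the action of $T$: the function $\Lc(\psi)$ is its regression of $\psi(X_i)$ on $Z_i$. For $\Pi T^*$, take an orthonormal basis $e_1,\dots,e_J$ of $\Fc_N$. Given responses $y_i$ on a block of $n$ observations, define
\begin{equation}\label{eq:smoother}
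\Sc y=\sum_{j=1}^J\Big\{\frac1n\sum_iy_ie_j(X_i)\Big\}e_j .
\end{equation}

The procedure uses an integer $1\le m\le\log N$ and the constants $B\ge1$ and $0<\rho<1$ of Section \ref{sec:main}. Put $\beta=B^2/(1-\rho^2)$ and $n_k=\lfloor N/\{16(k+1)^2\}\rfloor$. Split the sample into halves $I_1,I_2$, and let $\P_q$ be the average over $I_q$. For each $q$, cut from the complement of $I_q$ two blocks of size $n_k$ for each $0\le k<m$, and four more blocks of size $n_0$. They fit, because $(\pi^2/3+4)/16<1/2$. For each coordinate $\phi$ of $\Phi$, proceed as follows, using a new block for every fit.

\begin{enumerate}
\item \emph{Initial fits.} Fit $\wh g$ on a block of size $n_0$. On another such block compute $\Sc(Y-\wh g)$, and let $\wh f$ be its projection on $\Cc$. These fits are shared by all coordinates.
\item \emph{Iterated regressions.} Put $\psi_0=\phi$. For $k=0,\dots,m-1$, compute $\Lc(\psi_k)$ on a block of size $n_k$, subtract the block mean of $\psi_k(X_i)$, and clip at $B\rho^k$. Call the result $\wh r_k$. On the second block of size $n_k$, compute $\psi_{k+1}=\Sc\wh r_k$.
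\item \emph{Extrapolation.} On a block of size $n_0$, let $\wh\gamma$ minimize the empirical mean of $(\sum_{k<m}\gamma_k\wh r_k)^2$ subject to $\sum_k\gamma_k=1$ and $\sum_k|\gamma_k|\le e^{2\beta}$. Put $\wh h=\sum_{k<m}(\sum_{j>k}\wh\gamma_j)\wh r_k$.
\item \emph{Weight.} On the last block, compute $\wh a=\phi+\Sc\wh h$. Put $\wh w=\wh a(X)-\wh h(Z)$.
\item \emph{Correction.} The coordinate of $\wh\theta_q$ belonging to $\phi$ is $\ip\phi{\wh f}+\P_q[\wh w\,(Y-\wh f-\wh g)]$.
\end{enumerate}

The final estimator is $\wh\theta=(\wh\theta_1+\wh\theta_2)/2$. Since $J$ may be nearly as large as $N$, the functions $\psi_k$ and $\wh a$ are very noisy. Their noise is nevertheless of order $N^{-1/2}$ in any fixed direction, and the next conditional expectation averages it out.

\section{Statistical Inference}\label{sec:inference}

\subsection{Inference of the primary parameter $\theta_0$}\label{sec:main}

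We use three conditions, in which $0\le\eps_g\le1$ and $(\log N/N)^{1/2}\le\eps_r\le1$.

\begin{enumerate}
\item[(A1)] The coordinates of $\Phi$ and the members of $\Cc$ are bounded by $B$, and $\E(U^2|X,Z)\le B^2$. Also $J\le N$ and $\zeta_N\le BN^{-1/2}$.
\item[(A2)] The law of $X$ given $Z=z$ has a density $\pi(\cdot,z)$ with respect to $P_X$, with $\int\{\pi(x,z)-1\}^2dP_X(x)\le B^2$ for all $z$. Also $\|T\|\le\rho$.
\item[(A3)] (a) $\E\|\wh g-g_0\|^2\le\eps_g^2$, and every realization of $\wh g$ satisfies $\E[(\wh g-g_0)^2(Z)|X]\le B^2$.

(b) For each fixed $\psi\in L^2(P_X)$, the learner trained on $n\le N$ observations satisfies $\E\|\Lc(\psi)-\E[\psi(X)|Z]\|^2\le(N/n)\eps_r^2\|\psi\|^2$.
\end{enumerate}

Condition (A1) covers a ball in the RKHS of any bounded kernel. The eigenvalues $\mu_j$ of such a kernel are decreasing and summable, so $j\mu_j\to0$. If $\Fc_N$ is spanned by $1$, $\Phi$ and the first $j$ eigenfunctions, then $\zeta_N^2=O(\mu_{j+1})$. We can therefore choose $j$ so that
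\begin{equation}\label{eq:width}
J=o(N),\qquad\zeta_N=o(N^{-1/2}).
\end{equation}
Condition (A2) asks for no smoothness. Its first part makes $T$ compact, so that $\|T\|<1$ unless some nonconstant function of $X$ is a function of $Z$. The conditional bound in (A3a) holds if $|\wh g-g_0|\le B$. Condition (A3b) concerns one response at a time, and the factor $N/n$ accommodates every rate $n^{-c}$ with $c\le1/2$. For example, let all the functions $\pi(x,\cdot)$ lie in one H\"older ball on a cube. Then $\E[\psi(X)|Z]$ has H\"older norm $O(\|\psi\|)$ and the conditional variance is $O(\|\psi\|^2)$, so the usual regression rates apply (Gy\"orfi et al., 2002).

Below, $c,C,N_0$ denote positive constants that depend only on $B$ and $\rho$.

\begin{theorem}\label{thm:main}
Assume (A1) to (A3).

(i) If $N\ge N_0$ and $1\le m\le\log N$, then for $q=1,2$ and every coordinate $j$,
\[
\E|\wh\theta_{q,j}-\theta_{0,j}|\le C\big\{N^{-1/2}+\eps_r\eps_g+(4\beta/m)^m\eps_g\big\}.
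\]

(ii) Let the law of $(X,Z,Y)$ and the set $\Cc$ be fixed, let \eqref{eq:width} hold, and take $m=\lceil\log N/\log\log N\rceil$. If $\eps_r\to0$, $\eps_g\to0$ and $\eps_r\eps_g=o(N^{-1/2})$, then
\[
\wh\theta-\theta_0=\frac1N\sum_{i=1}^Nw_0(X_i,Z_i)U_i+o_p(N^{-1/2}).
\]
\end{theorem}

Either error may be much larger than $N^{-1/4}$, no accuracy is assumed for an estimate of $\delta_0$, and $U$ may be heteroscedastic. Part (i) is uniform, so it allows the dimension of $Z$ to grow. Part (ii) yields Wald intervals, with no need for fourth moments.

\begin{corollary}\label{cor:var}
In the setting of Theorem \ref{thm:main}(ii), $\sqrt N(\wh\theta-\theta_0)\to\mathcal N(0,\Sigma)$ in law, where $\Sigma=\E(w_0w_0\tr U^2)$. The matrix $\frac12\sum_q\P_q[\wh w\wh w\tr(Y-\wh f-\wh g)^2]$, with the fits belonging to $q$ in the $q$th term, converges in probability to $\Sigma$.
\end{corollary}

\begin{theorem}\label{thm:eff}
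In the setting of Theorem \ref{thm:main}(ii), let $U\sim\mathcal N(0,\sigma^2)$ be independent of $(X,Z)$. Then $\wh\theta$ is regular and semiparametrically efficient in the model where $f_0\in\Fc$, $g_0$, $\sigma$ and the law of $Z$ given $X$ are unknown.
\end{theorem}

\subsection{Inference with an unknown primary distribution}\label{sec:unknown}

For Sobolev spaces, $P_X$ need not be known. We replace (A1) by the following condition.

\begin{enumerate}
\item[(A1$'$)] $X$ has an unknown Lebesgue density on $[0,1]^p$ between $1/B$ and $B$. The set $\Cc$ is a closed ball in the $L^2$ Sobolev space of integer order $\alpha>p/2$, its members are bounded by $B$, and $\E(U^2|X,Z)\le B^2$. The coordinates of $\Phi$ are bounded by one and have a nonsingular covariance matrix $\Gamma$; they need not be centered or orthonormal.
\end{enumerate}

Put $\Phi^c=\Phi-P\Phi$, $\theta_0=\Gamma^{-1}P(\Phi^cf_0)$ and $\delta_0^c=f_0-Pf_0-\theta_0\tr\Phi^c$. Define $w_0$ by \eqref{eq:w} with $\Phi^c$ in place of $\Phi$; here $\Fc=L^2(P_X)$.

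We make three changes to the procedure. First, let $\Fc_N$ be the piecewise polynomials of degree below $\alpha$ on a grid of equal cubes, with $J\asymp N^{(2\alpha+p)/(4\alpha)}$. This space need not contain $\Phi$. Let $K_N$ be its reproducing kernel under Lebesgue measure and $\eta=1/\sup_xK_N(x,x)$. Replace \eqref{eq:smoother} by the average of $u_t$ over $n/2<t\le n$, where
\begin{equation}\label{eq:sgd}
u_0=0,\qquad u_t=u_{t-1}+\eta\{y_t-u_{t-1}(X_t)\}K_N(X_t,\cdot).
\end{equation}
This is averaged stochastic gradient descent (Polyak and Juditsky, 1992); see Agrawalla et al.\ (2025) for linear functionals of such iterations in high dimension. Second, project on $\Cc$ in the Lebesgue $L^2$ norm. Third, in Step 5 compute the vector $\wh\vartheta_q$ with coordinates
\[
\P_q[(\phi-\P_q\phi)\wh f]+\P_q[(\wh w-\P_q\phi)(Y-\wh f-\wh g)].
\]
Set $\wh\theta=\wh\Gamma^{-1}(\wh\vartheta_1+\wh\vartheta_2)/2$, where $\wh\Gamma$ is the sample covariance matrix of $\Phi(X)$.

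\begin{theorem}\label{thm:unknown}
Assume (A1$'$), (A2) and (A3) for a fixed law, with $m,\eps_r,\eps_g$ as in Theorem \ref{thm:main}(ii). Then
\[
\wh\theta-\theta_0=\Gamma^{-1}\frac1N\sum_{i=1}^N\big\{w_0(X_i,Z_i)U_i+\Phi^c(X_i)\delta_0^c(X_i)\big\}+o_p(N^{-1/2}).
\]
\end{theorem}

\subsection{Minimax optimality}

We return to a known $P_X$, take $d=1$, and ask what any use of the black boxes can achieve. An \emph{$m$-call procedure} is told $P_X,\Phi,\Cc,\Fc_N$, the constants and the error levels. It receives the sample and two fixed functions $\wh g,\wh\delta$. For $k=1,\dots,m$, it chooses $\psi\in L^2(P_X)$ and receives a function $\Lc_k(\psi)$ of $z$. Each choice may be randomized and may depend on everything seen so far. The maps $\Lc_k$ are deterministic and unknown to the procedure, and for all $\psi$ they satisfy
\begin{equation}\label{eq:oracle}
\|\Lc_k(\psi)-\E[\psi(X)|Z]\|\le\eps_r\|\psi\|.
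\end{equation}
Let $\mathfrak R_{N,m}=\inf\sup\E|\widetilde\theta-\theta_0|$. The infimum is over the outputs $\widetilde\theta$ of $m$-call procedures. The supremum is over all instances satisfying (A1), (A2), (A3a), \eqref{eq:oracle} and $\|\wh\delta-\delta_0\|\le\eps_\delta$, where $0\le\eps_\delta\le1$.

\begin{theorem}\label{thm:minimax}
For all $N\ge N_0$ and $m\ge1$,
\begin{align*}
\mathfrak R_{N,m}&\ge c\big\{N^{-1/2}+\eps_r\eps_g+(c/m)^m\min(\eps_g,\eps_\delta)\big\},\\
\mathfrak R_{N,m}&\le C\big\{N^{-1/2}+\eps_r\eps_g+(C/m)^m\min(\eps_g,\eps_\delta)\big\}.
\end{align*}
\end{theorem}

For $\eps_\delta=0$ we recover the known rate of the partially linear model. The third term is the cost of the model error. It is of first order for every fixed $m$. Since $(c/m)^m$ and $(C/m)^m$ both equal $N^{-A+o(1)}$ when $m\sim A\log N/\log\log N$, we obtain a sharp threshold.

\begin{corollary}\label{cor:calls}
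Suppose $\eps_r\eps_g=O(N^{-1/2})$ and $\min(\eps_g,\eps_\delta)=N^{-c_0}$ with $0<c_0<1/2$. Let $m\sim A\log N/\log\log N$. Then $\sqrt N\,\mathfrak R_{N,m}$ is bounded if $A>1/2-c_0$, and tends to infinity if $A<1/2-c_0$.
\end{corollary}

\section{Comparison with Alternative Methods}\label{sec:compare}

\subsection{Orthogonalized kernel debiased machine learning}

Relation \eqref{eq:O} fails in very simple models. Let $S_0,S_1,S_2$ be a Markov chain of uniform signs with $\E(S_{j-1}S_j)=\tau\in(0,1)$. Let $X$ take four values that encode $(S_0,S_2)$, and let $Z=S_1$ and $\Phi(X)=S_0$. Let $\Fc$ consist of all functions of $X$. Checking \eqref{eq:riesz} against $1,S_0,S_2,S_0S_2$ gives
\begin{equation}\label{eq:example}
w_0=\frac{(S_0-\tau S_1)+\tau^2(S_2-\tau S_1)}{1-\tau^2},\qquad \E w_0^2=\frac{1+\tau^4}{1-\tau^2}>\frac1{1-\tau^2}=\Omega^{-1}.
\end{equation}

\begin{proposition}\label{prop:fail}
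(i) In this example, with independent $\mathcal N(0,\sigma^2)$ errors, no estimator satisfies \eqref{eq:DL} for all $f_0\in\Fc$ and all multiples $g_0$ of $S_1$. Yet the nuisance estimators of Dai and Li, computed without penalties, have errors $O_p(N^{-1/2})$ for all such $f_0,g_0$.

(ii) In the setting of Theorem \ref{thm:minimax}, an estimator that receives only the sample, $\wh g$, $\wh\delta$ and the exact function $r_0$ has worst-case risk at least $c\min(\eps_g,\eps_\delta)$. This holds already when $X$ is uniform on a fixed finite set.
\end{proposition}

Thus a guarantee of $o(N^{-1/4})$ errors for $r_0,g_0,\delta_0$ does not give uniform $\sqrt N$-consistency by any method. When \eqref{eq:O} does hold, Step 4 of our procedure delivers \eqref{eq:DL} from the regression of $\Phi$ alone, under weaker rates.

\begin{proposition}\label{prop:special}
Fix the law and $\Cc$. Assume (A1), (A3a), \eqref{eq:O} and \eqref{eq:width}, and let $\Omega$ be invertible. Let $\wh r$ be fitted on one block and clipped at $B$, with $\E\|\wh r-r_0\|^2\le\eps_r^2$. Replace Steps 2 and 3 by $\wh h=\wh\Omega^{-1}\wh r$, where $I_d-\wh\Omega$ is the mean of $\wh r\wh r\tr$ on a new block of size $n_0$. If $\eps_r\to0$, $\eps_g\to0$ and $\eps_r\eps_g=o(N^{-1/2})$, then \eqref{eq:DL} holds. Conditions (A2) and (A3b) are not needed.
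\end{proposition}

\subsection{Riesz learning and balancing}

Let $X$ be uniform on $[0,1]$, let $\Cc$ be a Sobolev ball of order one, and let $\Phi$ be a centered sign function. Write $Z=(Z_1,Z')$, with $Z'$ independent of $(X,Z_1)$. Let $Z_1$ be a sign with $\E(Z_1|X)=b=(\Phi+e)/4$, where $e$ is an arbitrary measurable sign function orthogonal to $1$ and $\Phi$. Then
\[
T\psi=Z_1\ip\psi b,\qquad h_0=2Z_1/7,\qquad a_0=\Phi+2b/7 .
\]
Regression on $Z_1$ satisfies (A3b) with $\eps_r=(\log N/N)^{1/2}$ for large $N$. Theorem \ref{thm:main}(ii) therefore applies as soon as $\eps_g=o\{(\log N)^{-1/2}\}$, however complicated the dependence of $g_0$ on $Z'$.

The representer contains the arbitrary function $e/14$, so it has no uniformly consistent estimator. Uniformly over $e$, the product bound of Chernozhukov et al.\ (2023) is then no better than the error of the regression fit. The efficiency theorem of Hirshberg and Wager (2021) needs a Donsker class for $\wh g-g_0$. The bound of Gu et al.\ (2026) for an unlearnable representer is $N^{-1/2}$ plus the approximation error plus the squared stochastic error of the regression class. It gives the parametric rate only if the regression function is learnable at rate $N^{-1/4}$. Our gain comes from treating the two modalities differently: low complexity is used only for $X$, and a product rate only for $Z$.

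\section{Discussion}\label{sec:discussion}

A non-vanishing model error in a bounded-kernel RKHS costs nothing in the rate condition, which remains that of the partially linear model. It raises the efficiency bound unless \eqref{eq:O} holds, and it raises the worst-case number of regressions from one to order $\log N/\log\log N$.

The results have limits. The procedure uses $B$, $\rho$ and $\Cc$, our constants grow exponentially in $\beta$, and we have not studied its numerical performance. Theorem \ref{thm:minimax} concerns learners known only through their errors, so it does not exclude gains from knowing their hypothesis classes. Its lower bound is a worst case over the sets $\Cc$ allowed by (A1). The proof shows that it persists over unit balls of RKHSs with kernels bounded by one when $\min(\eps_g,\eps_\delta)\le\eps_r$, but a particular smooth kernel may need fewer regressions. Finally, we have not treated confidence bands for $f_0$.

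\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Agrawalla, B., Balasubramanian, K., and Ghosal, P. (2025). Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$. arXiv:2510.19734.

Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. \emph{Ann. Math. Statist.}, 35:1545--1552.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bonvini, M., Kennedy, E. H., Dukes, O., and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. \emph{J. Amer. Statist. Assoc.}, 80:580--598.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120.

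Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21:C1--C68.

Chernozhukov, V., Newey, W. K., and Singh, R. (2022). Debiased machine learning of global and local parameters using regularized Riesz representers. \emph{Econom. J.}, 25:576--601.

Chernozhukov, V., Newey, W. K., and Singh, R. (2023). A simple and general debiased machine learning theorem with finite-sample guarantees. \emph{Biometrika}, 110:257--264.

Dai, X. and Li, L. (2023). Orthogonalized kernel debiased machine learning for multimodal data analysis. \emph{J. Amer. Statist. Assoc.}, 118:1796--1810. We refer to the version arXiv:2103.07088.

Derezi\'nski, M., Epperly, E. N., and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.}, 34:441--463.

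Gregory, K., Mammen, E., and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. \emph{Ann. Statist.}, 49:1514--1536.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.}, 49:3206--3227.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

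Kozbur, D. (2021). Inference in additively separable models with a high-dimensional set of conditioning variables. \emph{J. Bus. Econom. Statist.}, 39:984--1000.

Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. \emph{J. Complexity}, 8:153--175.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica}, 62:1349--1382.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30:838--855.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2:335--421.

Scieur, D., d'Aspremont, A., and Bach, F. (2016). Regularized nonlinear acceleration. \emph{Adv. Neural Inf. Process. Syst.}, 29.

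van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Winther, R. (1980). Some superlinear convergence results for the conjugate gradient method. \emph{SIAM J. Numer. Anal.}, 17:14--17.
\par}

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:orth}}

The function $h_0=r_0+G_0h_0$ is centered, and so is $a_0$, because $1\in\Fc$. Hence $\E(w_0|Z)=r_0+G_0h_0-h_0=0$. For $f\in\Fc$ we have $\ip{\Pi_0T^*h_0}f=\E(h_0f)$, which gives the second identity in \eqref{eq:riesz}. The difference of two solutions lies in $\Fc+L^2(P_Z)$ and is orthogonal to that space, so it vanishes.

We have $\Omega=I_d-\E(r_0r_0\tr)\succeq(1-\|T\|^2)I_d$. By \eqref{eq:riesz}, $\E(w_0V\tr)=I_d$. Therefore $w_0-\Omega^{-1}V$ has second moment matrix $\E(w_0w_0\tr)-\Omega^{-1}$. This proves the inequality and the first equivalence.

If $w_0=\Omega^{-1}V$, then \eqref{eq:riesz} gives $\E(V\delta)=0$ for every $\delta$ in \eqref{eq:O}, so \eqref{eq:O} holds. Conversely, \eqref{eq:O} says that the coordinates of $\Pi_0T^*r_0$ lie in the span of $\Phi$. Then
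\begin{equation}\label{eq:special}
\Pi_0T^*r_0=\Pi T^*r_0=(I_d-\Omega)\Phi,\qquad (I-G_0)r_0=(I-G)r_0=\Omega r_0 .
\end{equation}
It follows that $h_0=\Omega^{-1}r_0$ and $a_0=\Omega^{-1}\Phi$. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:var}}\label{app:main}

Fix $q$ and a coordinate $\phi$ of $\Phi$. In this subsection, $\theta_0,\wh\theta_q,r_0,h_0,a_0,w_0$ denote the corresponding coordinates.

\step{Step 1: The smoother.} Let $y$ be a fixed function of an observation with $\E(y^2|X)\le b^2$, and put $\xi=\Sc y-\Pi\E(y|X)\in\Fc_N$. Since $\ip{\Sc y}v=n^{-1}\sum_iy_i(\Pi v)(X_i)$,
\begin{equation}\label{eq:S}
\E\ip\xi v^2\le Cb^2\|v\|^2/n\quad\text{for all }v\in L^2(P_X).
\end{equation}
We use no other property of $\Sc$. Summing over an orthonormal basis of $\Fc_N$ gives the first bound below. Under (A2) we have $(T\xi)(z)=\ip\xi{\pi(\cdot,z)-1}$, which gives the second:
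\begin{equation}\label{eq:S2}
\E\|\xi\|^2\le Cb^2J/n,\qquad\E\|T\xi\|^2\le Cb^2/n .
\end{equation}
We always apply these bounds conditionally on the earlier blocks.

\step{Step 2: The residual.} Define $R=r_0-(I-G)\wh h$.

\begin{lemma}\label{lem:res}
Under (A1) to (A3), $|\wh h|\le C$ and $(\E\|R\|^2)^{1/2}\le C\eps_r+(4\beta/m)^m$.
\end{lemma}

\begin{proof}
By construction, $|\wh h|\le e^{2\beta}B/(1-\rho)$. Let $r_k=G^kr_0=T(\Pi T^*T)^k\phi$. Condition (A2) gives $|Ta|\le B\|a\|$ for all $a$, so $|r_k|\le B\rho^k$. Clipping therefore cannot increase the distance to $r_k$.

For $N\ge N_0$ we have $N/n_k\le32(k+1)^2$. By (A3b) and $\eps_r\ge N^{-1/2}$, the unclipped version of $\wh r_k$ is within $C(k+1)\eps_r\|\psi_k\|$ of $T\psi_k$, in conditional root mean square. For $k\ge1$, write $\psi_k=\Pi\E(\wh r_{k-1}|X)+\xi_k$. As $\Pi1=1$ and $T1=0$, we have $T\psi_k=G\wh r_{k-1}+T\xi_k$. By \eqref{eq:S2} with $b=B\rho^{k-1}$ and $J\le N$,
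\[
\E\|\psi_k\|^2\le Ck^2\rho^{2k},\qquad\E\|T\xi_k\|^2\le Ck^2\rho^{2k}/N .
\]
Thus $d_k=(\E\|\wh r_k-r_k\|^2)^{1/2}$ satisfies $d_0\le C\eps_r$ and $d_k\le\rho^2d_{k-1}+C(k+1)^2\rho^k\eps_r$. Summing over $k$ shows that $\mathcal E=\sum_{k<m}\|\wh r_k-r_k\|$ obeys
\begin{equation}\label{eq:iter}
(\E\mathcal E^2)^{1/2}\le\sum_{k<m}d_k\le C\eps_r .
\end{equation}

Next we exhibit a good feasible vector. The operator $G$ is positive, with norm at most $\rho^2$ and trace at most $\iint(\pi-1)^2dP_XdP_Z\le B^2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, padded with zeros, so that $\sum_j\lambda_j/(1-\lambda_j)\le\beta$. Define $\gamma^*$ by
\[
\sum_{k<m}\gamma^*_kx^k=\prod_{j=1}^{m-1}\frac{x-\lambda_j}{1-\lambda_j}.
\]
Then $\sum_k\gamma_k^*=1$ and $\sum_k|\gamma_k^*|\le\prod_j\{1+2\lambda_j/(1-\lambda_j)\}\le e^{2\beta}$. For $m\ge2$, the polynomial vanishes at $\lambda_1,\dots,\lambda_{m-1}$. On $[0,\lambda_{m-1}]$, the inequality of arithmetic and geometric means bounds its modulus by $\{\beta/(m-1)\}^{m-1}\le(4\beta/m)^m$. Hence
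\begin{equation}\label{eq:poly}
\Big\|\sum_k\gamma_k^*r_k\Big\|\le(4\beta/m)^m,
\end{equation}
which also holds for $m=1$.

Let $\varphi=(\wh r_0,\dots,\wh r_{m-1})\tr$, whose squared Euclidean norm is at most $\beta$. Let $H=P(\varphi\varphi\tr)$. Write $\wh H$ and $\|\cdot\|_n$ for its empirical version and the empirical norm on the extrapolation block. Put $\Xi=\|H^{-1/2}(H-\wh H)\|_F$, with the inverse taken on the range of $H$, which contains $\varphi(Z)$ almost surely. Then $\E\Xi^2\le m\beta/n_0\le C\eps_r^2$. For every $\gamma$,
\[
\|\gamma\tr\varphi\|^2-\|\gamma\tr\varphi\|_n^2\le\|\gamma\tr\varphi\|\,\Xi\,|\gamma|_2,
\quad\text{so}\quad\|\gamma\tr\varphi\|\le\|\gamma\tr\varphi\|_n+\Xi|\gamma|_2 .
\]

Finally, let $\widetilde h=\sum_k(\sum_{j>k}\wh\gamma_j)r_k$. Telescoping gives $r_0-(I-G)\widetilde h=\sum_k\wh\gamma_kr_k$. Since $\|I-G\|\le1$ and $\wh\gamma$ minimizes the empirical norm,
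\[
\|R\|\le\|\wh\gamma\tr\varphi\|+2e^{2\beta}\mathcal E\le\|(\gamma^*)\tr\varphi\|_n+e^{2\beta}(\Xi+2\mathcal E).
\]
The vector $\gamma^*$ is deterministic, so $\E\|(\gamma^*)\tr\varphi\|_n^2=\E\|(\gamma^*)\tr\varphi\|^2$. The claim follows from \eqref{eq:iter} and \eqref{eq:poly}.
\end{proof}

\step{Step 3: The risk bound.} Put $\Delta_f=f_0-\wh f$, $\Delta_g=g_0-\wh g$ and $\Delta=\Delta_f(X)+\Delta_g(Z)$. Write $\wh a=\phi+\Pi\E(\wh h|X)+\xi$. Since $PR=-P\wh h$, we have $\E(\wh w-\xi|Z)=R-PR$. Consequently,
\begin{equation}\label{eq:decomp}
\begin{aligned}
\wh\theta_q-\theta_0={}&\P_q(\wh wU)+(\P_q-P)(\wh w\Delta)+\ip\xi{\E(\Delta|X)}\\
&-\ip{\E(\wh h|X)}{(I-\Pi)\Delta_f}+\ip{R-PR}{\Delta_g}.
\end{aligned}
\end{equation}
Both $f_0$ and $\wh f$ lie in $\Cc$. Hence $\|(I-\Pi)\Delta_f\|\le2\zeta_N$, and $v=\E(\Delta^2|X)\le10B^2$. Also
\begin{equation}\label{eq:wD}
P(\wh w^2\Delta^2)\le2P(\wh a^2v)+2\|\wh h\|_\infty^2\,Pv .
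\end{equation}
By \eqref{eq:S2}, $\E\|\wh a\|^2\le C$. The first two terms of \eqref{eq:decomp} are conditionally centered averages, so their second moments are at most $C/N$. The same holds for the third term by \eqref{eq:S}, because the last block is independent of $(\wh h,\wh f,\wh g)$. The fourth term is at most $C\zeta_N$ in modulus. We have shown that
\begin{equation}\label{eq:rest}
\E\big|\wh\theta_q-\theta_0-\ip{R-PR}{\Delta_g}\big|\le CN^{-1/2}.
\end{equation}
This holds for any $\wh f\in\Cc$ fitted without the last block and $I_q$. Lemma \ref{lem:res} and the Cauchy--Schwarz inequality now prove part (i).

\step{Step 4: The expansion.} We state this step for a general $\wh h$.

\begin{lemma}\label{lem:exp}
Fix the law and $\Cc$. Assume (A1), (A3a), \eqref{eq:width} and $\eps_g\to0$. Let $\wh h$ be fitted without the last block and $I_q$. Suppose that $\|\wh h\|_\infty=O_p(1)$, that $\|\wh h-h_0\|=o_p(1)$ for a centered function $h_0$, and that $\eps_g\|R\|=o_p(N^{-1/2})$. Put $a_0=\phi+\Pi_0T^*h_0$ and $w_0=a_0-h_0$. Then
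\[
\wh\theta_q-\theta_0=\P_q(w_0U)+o_p(N^{-1/2}),\qquad\|\wh w(U+\Delta)-w_0U\|=o_p(1).
\]
\end{lemma}

\begin{proof}
Projection on $\Cc$ does not increase the distance to $f_0$. Applying the first bound of \eqref{eq:S2} to $y=Y-\wh g$ gives $\E\|\Delta_f\|^2\le C(J/N+\zeta_N^2+\eps_g^2)\to0$. Thus $Pv=\|\Delta\|^2=o_p(1)$.

Since $\zeta_N\to0$ and $\Fc_N\subset\Fc$, the projections $\Pi$ converge strongly to $\Pi_0$. Together with $\|\xi\|^2=O_p(J/N)$, this gives $\|\wh a-a_0\|=o_p(1)$ and $\|\wh w-w_0\|=o_p(1)$. For each $M>0$,
\[
P(\wh a^2v)\le20B^2\|\wh a-a_0\|^2+2M^2Pv+20B^2P(a_0^2\,1\{|a_0|>M\}).
\]
Letting $N\to\infty$ and then $M\to\infty$ in \eqref{eq:wD} yields $P(\wh w^2\Delta^2)=o_p(1)$. The second claim follows.

By the conditional Chebyshev inequality, the first two terms of \eqref{eq:decomp} sum to $\P_q(w_0U)+o_p(N^{-1/2})$. The other three are $O_p(N^{-1/2}\|\Delta\|)$, $O_p(\zeta_N)$ and $O_p(\eps_g\|R\|)$. Each is $o_p(N^{-1/2})$.
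\end{proof}

In part (ii), $(4\beta/m)^m=N^{-1+o(1)}$, so Lemma \ref{lem:res} gives $\|R\|=O_p(\eps_r)$. Moreover,
\[
(I-G)(h_0-\wh h)=R+(G_0-G)h_0,\qquad\|(I-G)^{-1}\|\le(1-\rho^2)^{-1},
\]
and $(G_0-G)h_0\to0$ by strong convergence. Lemma \ref{lem:exp} therefore applies, and averaging over $q$ proves part (ii).

The normal limit in Corollary \ref{cor:var} follows from the central limit theorem. By Lemma \ref{lem:exp} and the conditional Markov inequality, $\P_q\{\wh w(U+\Delta)-w_0U\}^2=o_p(1)$ in each coordinate. The Cauchy--Schwarz inequality and the law of large numbers give consistency of the variance estimator. \qed

\subsection{Proof of Theorem \ref{thm:eff}}

The tangent space consists of the scores
\[
\dot\ell=U\{f(X)+g(Z)\}/\sigma^2+b(X,Z)+t(U^2-\sigma^2),
\]
with $f\in\Fc$, $g\in L^2(P_Z)$, $\E(b|X)=0$ and $t\in\R$. Along such a score, $\theta_0$ has derivative $\E(\Phi f)$. By \eqref{eq:riesz}, this equals $\E(w_0U\dot\ell)$. The coordinates of $w_0U$ are themselves scores, so $w_0U$ is the efficient influence function. An estimator that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). \qed

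\subsection{Proof of Theorem \ref{thm:unknown}}

Here constants may also depend on $p$, $\alpha$ and $\Cc$. The $L^2$ error of piecewise polynomial approximation of degree below $\alpha$, on cubes of side $l$, is at most $Cl^\alpha$ times the Sobolev norm (Dupont and Scott, 1980). Hence $\zeta_N\le CJ^{-\alpha/p}$, and \eqref{eq:width} holds.

\step{Step 1: The smoother \eqref{eq:sgd} satisfies \eqref{eq:S}.} Let $A$ be a cube of the grid. By scaling, $K_N(x,x)\le C/|A|$, and $\eta\asymp1/J$ with $\eta\le1$. The reproducing property and $\eta K_N(x,x)\le1$ give
\[
\int_Au_t^2\,dx\le\int_Au_{t-1}^2\,dx+\eta1_A(X_t)\{y_t^2-u_{t-1}(X_t)^2\}.
\]
So $v_t=\E\int_Au_t^2dx$ satisfies $v_t\le(1-\eta/B)v_{t-1}+\eta Bb^2|A|$, whence $v_t\le B^2b^2|A|$. For $x\in A$, we conclude that $\E u_t(x)^2\le K_N(x,x)v_t\le Cb^2$.

Define $\Kc v=\E[v(X)K_N(X,\cdot)]$ on $\Fc_N$. This operator is self-adjoint in $L^2(P_X)$. In a Lebesgue-orthonormal basis its matrix is the Gram matrix under $P_X$, so its eigenvalues lie in $[1/B,1/\eta]$. With $u^*=\Pi\E(y|X)$,
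\[
u_t-u^*=(I-\eta\Kc)(u_{t-1}-u^*)+\eta M_t,
\]
where the $M_t$ are martingale differences. For $v\in\Fc_N$, the variable $\ip{M_t}v$ is the conditionally centered version of $\{y_t-u_{t-1}(X_t)\}(\Kc v)(X_t)$. Since $u_{t-1}$ is independent of $X_t$, the pointwise bound gives $\E\ip{M_t}v^2\le Cb^2\|\Kc v\|^2$.

Let $n'=\lceil n/2\rceil$. Solving the recursion shows that $\ip\xi v$ is the sum of a deterministic term, of modulus at most $e^{-\eta n/(2B)}b\|v\|$, and of $\sum_{i=1}^n\ip{M_i}{v^{(i)}}$, where
\[
v^{(i)}=\frac\eta{n'}\sum_{n/2<t\le n,\ t\ge i}(I-\eta\Kc)^{t-i}v,\qquad\|\Kc v^{(i)}\|\le\|v\|/n' .
\]
On every block, $\eta n$ exceeds a positive power of $N$. This proves \eqref{eq:S} for $v\in\Fc_N$, and hence for all $v$.

\step{Step 2: Centering.} Lemma \ref{lem:res} uses only $\|\phi\|\le1$ about $\phi$, and $T\phi=T\phi^c$ for $\phi^c=\phi-P\phi$. The projections $\Pi$ converge strongly to the identity, because $\Cc$ has dense span. The Lebesgue and $P_X$ norms are equivalent, so $\wh f$ is still consistent. The proof of Theorem \ref{thm:main}(ii) therefore gives
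\[
\ip{\phi^c}{\wh f}+\P_q[(\wh w-P\phi)(U+\Delta)]=\ip{\phi^c}{f_0}+\P_q(w_0U)+o_p(N^{-1/2}).
\]
The coordinate of $\wh\vartheta_q$ exceeds the left side by
\[
(\P_q-P)(\phi^c\wh f)-(\P_q\phi^c)\,\P_q(\wh f+U+\Delta)=(\P_q-P)[\phi^c(f_0-Pf_0)]+o_p(N^{-1/2}).
\]
Finally, $\wh\Gamma=N^{-1}\sum_i\Phi^c(X_i)\Phi^c(X_i)\tr+O_p(N^{-1})$. The delta method completes the proof. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm:minimax}}

We may assume $m\le\log N$, since $(C/m)^m\le N^{-1/2}$ for $m=\lfloor\log N\rfloor$ and $N\ge N_0$. Answers satisfying \eqref{eq:oracle} satisfy (A3b). If $\eps_g\le\eps_\delta$, apply Theorem \ref{thm:main}(i) to $\wh\theta_1$, which makes $m$ calls. If $\eps_r>(1-\rho^2)/2$, apply it with one call. Assume from now on that neither case holds.

Let $\bar r$ be $\Lc_1(\phi)$ clipped at $B$, and clip $\wh\delta$ at $2B^2\ge|\delta_0|$. Let $\P'$ be the average over the block reserved for $\wh f$. Put
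\[
\wh V=\phi-\bar r,\qquad\wh\Omega=\P'(\wh V\phi),\qquad
\bar\theta=\frac{\P'[\wh V(Y-\wh g-\wh\delta)]}{\max\{\wh\Omega,(1-\rho^2)/2\}} .
\]
We have $\E\wh\Omega=1-\ip{\bar r}{r_0}\ge(1-\rho^2)/2$. Hence the denominator differs from $\wh\Omega$ by at most $|\wh\Omega-\E\wh\Omega|$. The numerator minus $\theta_0\wh\Omega$ has variance at most $C/N$ and mean $\ip{r_0-\bar r}{\Delta_g}+P[\wh V(\delta_0-\wh\delta)]$. Therefore
\begin{equation}\label{eq:pilot}
\{\E(\bar\theta-\theta_0)^2\}^{1/2}\le C(N^{-1/2}+\eps_r\eps_g+\eps_\delta),
\end{equation}
which settles $m=1$.

For $m\ge2$, let $\wh f$ be the projection of $\bar\theta\phi+\wh\delta$ on $\Cc$. Then $(\E\|\Delta_f\|^2)^{1/2}$ also obeys the bound in \eqref{eq:pilot}. Run Steps 2 to 5 of the procedure with $m-1$ calls, the first of which has already been made. Spend the last call on $\wh a$. Let $\wh R$ be $\Lc_m(\wh a)-\wh h$, clipped at a constant that bounds $|R-PR|$; such a constant exists by (A2) and $|\wh h|\le C$. We have
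\[
\E(\wh a|Z=z)-\wh h(z)=R(z)-PR+\ip\xi{\pi(\cdot,z)} .
\]
So \eqref{eq:oracle}, \eqref{eq:S} and $\E\|\wh a\|^2\le C$ give $\E\|\wh R-(R-PR)\|^2\le C\eps_r^2$.

Output $\widetilde\theta=\wh\theta_1-\P_1[\wh R\,(Y-\wh f-\wh g)]$. The subtracted average has conditional mean $\ip{\wh R}{\Delta_g}+P(\wh R\Delta_f)$ and conditional variance at most $C/N$. By \eqref{eq:rest},
\[
\E|\widetilde\theta-\theta_0|\le CN^{-1/2}+C\eps_r\eps_g+(\E\|\wh R\|^2)^{1/2}(\E\|\Delta_f\|^2)^{1/2}.
\]
By clipping and Lemma \ref{lem:res}, $(\E\|\wh R\|^2)^{1/2}\le C\min\{1,\eps_r+(C/m)^m\}$. Since $\eps_\delta\le\eps_g$, the bound follows. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:minimax}}\label{app:lower}

It suffices to prove the bound for each of the three terms. Steps 1 to 4 treat the third term. Fix an integer $L\ge2$ with $e^{26/L}\le1+\rho^2$. We may assume that $(2Lm)^{-m}\ge\eps_r$, because otherwise the third term with $c\le1/(2L)$ is at most the second.

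\step{Step 1: A Markov chain.} Put $\tau^2=1/(Lm)$ and $t=1/L$. Let $S_0,\dots,S_{2m}$ be a Markov chain of uniform signs with $\E(S_{j-1}S_j)=\tau$. Let $\omega=tS_{2m}+E$, where $E$ is independent of the chain and has density $e^{-|x|}/2$. Write $S^{\rm e}=(S_0,S_2,\dots,S_{2m})$ and $S^{\rm o}=(S_1,S_3,\dots,S_{2m-1})$. The primary modality will carry $S^{\rm e}$, and the auxiliary one will carry $(S^{\rm o},\omega)$.

Relative to independent uniform signs and a standard Laplace variable, the joint density is
\[
Q=e^{|\omega|-|\omega-tS_{2m}|}\prod_{j=1}^{2m}(1+\tau S_{j-1}S_j)\le\exp\Big(t+\tau\sum_jS_{j-1}S_j\Big).
\]
Both $S^{\rm e}$ and $S^{\rm o}$ are Markov chains with neighboring correlation $\tau^2\le1/2$. Hence the marginal densities $Q_1$ of $S^{\rm e}$ and $Q_2$ of $(S^{\rm o},\omega)$ satisfy $Q_1\ge e^{-2m\tau^2}$ and $Q_2\ge e^{-t-2m\tau^2}$.

When the signs of one parity are fixed, $2\tau\sum_jS_{j-1}S_j$ is linear in at most $2m$ remaining signs, with coefficients at most $4\tau$ in modulus. As $\cosh x\le e^{x^2/2}$, the reference mean of $Q^2$ over either $S^{\rm e}$ or $(S^{\rm o},\omega)$ is at most $e^{2t+16m\tau^2}$. So the density ratio $\pi_*=Q/(Q_1Q_2)$ satisfies
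\begin{equation}\label{eq:chi}
\max\Big\{\int\pi_*^2\,dP_{S^{\rm e}},\ \int\pi_*^2\,dP_{(S^{\rm o},\omega)}\Big\}\le e^{4t+22m\tau^2}=e^{26/L}\le1+\rho^2,
\end{equation}
for every value of the argument that is not integrated.

\step{Step 2: The instances.} Let $D$ be the least multiple of $2(2Lm)^m$ that is at least $32m/\eps_r^2$. Then $D\le34m/\eps_r^2$. From $m^m\le1/\eps_r\le\sqrt N$ we get $m=o(\log N)$, so $D\le N$ for $N\ge N_0$.

Let $X$ be uniform on $\{1,\dots,D\}$, and let $\phi$ be a fixed centered sign function. Let $\Cc$ be the functions bounded by one and $\Fc_N$ all functions. We draw three independent hidden objects.
\begin{itemize}
\item A uniform sign $\nu$.
\item A map $s=(s_0,\dots,s_m):\{1,\dots,D\}\to\{\pm1\}^{m+1}$, uniform among those for which $s_0=\phi$ and $s(X)$ has the law of $S^{\rm e}$. Such maps exist, since all probabilities of $S^{\rm e}$ are multiples of $1/D$.
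\item Independent keys $\kappa_{l,j}$ for $1\le l\le8N^2$ and $0\le j\le m$. They are uniform on $[0,1)$ for $j=0$, and uniform signs for $j\ge1$.
\end{itemize}
Given these objects, an observation is generated as follows. Draw $X$, and draw $(S^{\rm o},\omega)$ from its conditional law given $S^{\rm e}=s(X)$. Independently, draw $W$ uniformly from $\{1,\dots,8N^2\}$ and $U\sim\mathcal N(0,1)$. With $F$ the logistic function, put
\[
Z=\big(W,\ S_1\kappa_{W,1},\ S_3\kappa_{W,2},\dots,S_{2m-1}\kappa_{W,m},\ \{F(\omega)+\kappa_{W,0}\}\bmod1\big).
\]
For fixed keys, $Z$ is a one-to-one function of $(W,S^{\rm o},\omega)$. With $\eps=\min(\eps_g,\eps_\delta)/2$, we may thus set
\[
g_0(Z)=\nu\eps\omega,\qquad f_0=-\nu\eps ts_m,\qquad\wh g=\wh\delta=0 .
\]
Condition (A1) is clear. Condition (A2) follows from \eqref{eq:chi}, which bounds the Hilbert--Schmidt norm of $T$ by $\rho$. Also $\E(g_0^2|X)=\eps^2(t^2+2)\le\eps_g^2$ and $\|\delta_0\|\le\|f_0\|\le\eps_\delta$. Finally,
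\begin{equation}\label{eq:sep}
\theta_0=-\nu\eps t\tau^{2m},\qquad Y=\nu\eps E+U .
\end{equation}
In particular, $Y$ is independent of $(X,W,S^{\rm o})$, and its law does not depend on the hidden objects.

\step{Step 3: The answers.} For a query $\psi$ in round $k$, let $\bar\psi$ be its average over each level set of $(s_0,\dots,s_{k-1})$, and put $\psi^\perp=\psi-\bar\psi$. Define the \emph{ideal answer} to be $\E[\bar\psi(X)|Z]$. The variable $\bar\psi(X)$ is a function of $S_0,S_2,\dots,S_{2k-2}$. By the Markov property, the ideal answer depends on $Z$ only through $S_1,S_3,\dots,S_{2k-1}$. As a function of $z$, it is therefore determined by $\psi$, the maps $s_0,\dots,s_{k-1}$, and the keys with $1\le j\le k$.

Let $\Lc_k(\psi)$ be the ideal answer when that satisfies \eqref{eq:oracle}, and the exact conditional mean otherwise. Every instance is then admissible.

\step{Step 4: What a procedure learns.} Run a given procedure with the ideal answers. For $1\le k\le m+1$, let $\mathcal I_k$ be generated by its random seed, the sample, the maps $s_0,\dots,s_{k-1}$, and the keys with $1\le j\le k-1$. The $k$th query is $\mathcal I_k$-measurable, and the output is $\mathcal I_{m+1}$-measurable. Let $\mathcal D$ be the event that $W_1,\dots,W_N$ are distinct. It has probability at least $7/8$.

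We claim that, on $\mathcal D$, the law of $(\nu,s)$ given $\mathcal I_k$ is its prior law given $s_0,\dots,s_{k-1}$. Indeed, each key outside $\mathcal I_k$ is used at most once. The coordinates of the $Z_i$ masked by these keys are thus uniform, and independent of $(\nu,s)$ and of the other variables generating $\mathcal I_k$. Given the revealed keys, the rest of the sample is equivalent to $N$ copies of $(W,X,S_1,S_3,\dots,S_{2k-3},Y)$. Given $X$, the odd signs are independent, and the law of $S_{2j-1}$ involves only $s_{j-1}(X)$ and $s_j(X)$. By \eqref{eq:sep}, the likelihood therefore depends on $(\nu,s)$ only through $s_0,\dots,s_{k-1}$. This proves the claim.

Fix $k\le m$ and condition on $\mathcal I_k$, on the event $\mathcal D$. The error of the ideal answer to the $k$th query $\psi$ is
\[
\E[\psi^\perp(X)|Z]=\frac1D\sum_x\psi^\perp(x)\,\pi_*\{s(x),(S^{\rm o},\omega)\}.
\]
Neither $\pi_*$ nor the law of $(S^{\rm o},\omega)$ depends on the hidden objects. By the claim, the values of $s$ are permuted uniformly and independently within the level sets $A$ of $(s_0,\dots,s_{k-1})$. Each such set has at least two points, and $\sum_A\psi^\perp=0$. For any numbers $b(x)$ with mean $\bar b$ on $A$, and a uniform permutation $\varsigma$ of $A$, the sum $\sum_A\psi^\perp(x)b(\varsigma x)$ has mean zero and variance
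\[
\frac1{|A|-1}\sum_A(\psi^\perp)^2\sum_A(b-\bar b)^2\le\frac2{|A|}\sum_A(\psi^\perp)^2\sum_Ab^2 .
\]
Apply this for each value of $(S^{\rm o},\omega)$, sum over $A$, and integrate using \eqref{eq:chi}. The conditional mean of $\|\E[\psi^\perp(X)|Z]\|^2$ is then at most $4\|\psi\|^2/D$. By Markov's inequality, the ideal answer violates \eqref{eq:oracle} with conditional probability at most $4/(D\eps_r^2)\le1/(8m)$. So the probability that $\mathcal D$ occurs and the actual run differs from the ideal run is at most $1/8$.

By the claim with $k=m+1$, the sign $\nu$ is uniform given $\mathcal I_{m+1}$ on $\mathcal D$. The ideal output thus errs by at least $\eps t\tau^{2m}$ with conditional probability at least $1/2$. The actual output does so with probability at least $7/16-1/8>1/4$. Hence
\[
\mathfrak R_{N,m}\ge\frac{\min(\eps_g,\eps_\delta)}{8L}\,(Lm)^{-m}.
\]

For the kernel $1\{x=x'\}$, the squared RKHS norm of $f_0$ is $\eps^2t^2D\le34m\eps^2/\eps_r^2$. Taking instead $\eps=\min(\eps_g,\eps_\delta,\eps_r)/\sqrt{34m}$ places $f_0$ in the unit ball, and the factor $\sqrt{34m}$ is absorbed by changing $c$. This justifies the remark in Section \ref{sec:discussion}.

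\step{Step 5: The other two terms.} Let $X$ be a uniform sign and $\phi(x)=x$. For the product term, put $t=\rho\eps_r$, $\eps=\eps_g/2$, $\omega=tX+E$ and $Z=(W,\{F(\omega)+\kappa_{W,0}\}\bmod1)$. Let $g_0=\nu\eps\omega$, $f_0=-\nu\eps tX$ and $\wh g=\wh\delta=0$, so that $\delta_0=0$. We have $|\E(X|\omega)|\le\tanh t\le t$. Hence (A2) holds, and the constant answer $P\psi$ satisfies \eqref{eq:oracle}. On $\mathcal D$, the sample and the answers are independent of $\nu$, as in Step 4. The risk is therefore at least $\eps t/4=\rho\eps_r\eps_g/8$.

For the parametric term, let $Z$ be constant, $g_0=\wh g=\wh\delta=0$ and $f_0=\pm X/(4\sqrt N)$, with exact answers and $U\sim\mathcal N(0,1)$. The two sample laws have Kullback--Leibler divergence $1/8$, and hence total variation distance at most $1/4$. The risk is at least $cN^{-1/2}$. \qed

\subsection{Proof of Proposition \ref{prop:fail}}

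(i) Consider the submodel $Y=\theta w_0/\E w_0^2+U$, with $w_0$ as in \eqref{eq:example}. By \eqref{eq:riesz}, $\E(\Phi a_0)=\E(w_0a_0)=\E w_0^2$, so the target equals $\theta$. The Fisher information is $1/(\sigma^2\E w_0^2)$. In a regular one-parameter model, if $\sqrt N(\wh\theta-\theta)$ has a centered normal limit for every $\theta$, then the limiting variance is at least the inverse information for almost every $\theta$ (Bahadur, 1964). Expansion \eqref{eq:DL} would give the smaller variance $\sigma^2\Omega^{-1}$ for every $\theta$, a contradiction.

In the algorithm of Dai and Li, let $r$ and $g$ range over multiples of $S_1$, and let $\delta$ range over the functions of $X$ orthogonal to $\Phi$. The latter space is what their construction produces from a strictly positive definite kernel. Without penalties, all nuisance fits are least squares fits of fixed dimension with nonsingular population Gram matrices. Their update of $\theta$ is affine, and it maps $\theta_0$ to $\theta_0+O_p(N^{-1/2})$. The population residual of $\Phi$ on the nuisance regressors is $w_0/\E w_0^2$. So the slope of the update converges in probability to
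\[
\Omega^{-1}\E[V(\Phi-w_0/\E w_0^2)]=\tau^4/(1+\tau^4)<1 .
\]
With probability tending to one the iteration converges, and its limit is $\theta_0+O_p(N^{-1/2})$. The nuisance fits at this limit have errors $O_p(N^{-1/2})$.

(ii) Use the construction of Appendix \ref{app:lower} with $m=1$ and $D=4L$. For the query $\psi=\phi=s_0$ we have $\psi^\perp=0$, so the ideal answer is exactly $r_0$. No condition linking $D$ to $\eps_r$ is then needed, and Step 4 gives the bound. \qed

\subsection{Proof of Proposition \ref{prop:special}}

The identities \eqref{eq:special} use only \eqref{eq:O}. They show that $h_0=\Omega^{-1}r_0$ satisfies $(I-G)h_0=r_0$ and $\Phi+\Pi_0T^*h_0-h_0=\Omega^{-1}V$. Since $\wh r$ is bounded, $\wh\Omega-\Omega=O_p(\eps_r)$. Hence each coordinate of $\wh h$ is bounded by $O_p(1)$, and $\|\wh h-h_0\|=O_p(\eps_r)$. As $0\preceq G\preceq I$, we also have $\|R\|=\|(I-G)(h_0-\wh h)\|=O_p(\eps_r)$. Lemma \ref{lem:exp} applies to each coordinate, and averaging over $q$ gives \eqref{eq:DL}. \qed

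\end{document}
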